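# ON RECOVERING AN ESTIMATOR FROM ITS ESTIMATE OF THE SCORE FUNCTION

Claude

*Autonomous unpublished manuscript*

Klaassen and van Zwet derive from every equivariant estimator of a centre of symmetry an estimator of the normalized score function, and show that its integrated mean square error improves the Cramér-Rao bound. We ask whether the first estimator can be recovered from the second. Among estimators that are odd, permutation invariant and square integrable under the normal law, this is possible if and only if the sample size $N$ is at most 8. For these $N$ the inequality can be reversed, up to a constant factor in the error term, at every shape within a bounded factor of the normal density. For $N\ge 9$ an estimator may reproduce the normal score function without error and still have arbitrarily large variance. The score estimator comes from the first order terms of a conditional Hoeffding expansion. For large $N$, the order up to which terms are needed for recovery is $N/2-O(\sqrt{N\log N})$.

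MATHEMATICS SUBJECT CLASSIFICATION: 62F10, 62G05, 05E05.
KEY WORDS & PHRASES: score function, Cramér-Rao inequality, equivariance, Hoeffding decomposition, symmetric polynomials.

## 1. A CONVERSE TO THE INEQUALITY OF KLAASSEN AND VAN ZWET.

Let $H$ be the set of absolutely continuous densities $\eta$ on $\mathbb R$ that are symmetric about 0 and have finite Fisher information $I_\eta$. We observe independent $X_1,\dots,X_N$ with density $\eta(\cdot-\theta)$ and estimate $\theta$ by a location equivariant statistic $T=T(X_1,\dots,X_N)$. Expectations $E_\eta$ and variances $\sigma_\eta^2$ are taken at $\theta=0$.

Put $J(x;\eta)=-I_\eta^{-1}\eta'(x)/\eta(x)$. Klaassen (1981) and Klaassen and van Zwet (1984) associate with $T$ the random function

$$
J_N(x)=\tfrac12\sum_{i=1}^N\Big\{E_\eta\big(T\,\big|\,|X_j|,\ j\ne i;\ X_i=x\big)-E_\eta\big(T\,\big|\,|X_j|,\ j\ne i;\ X_i=-x\big)\Big\}. \tag{1.1}
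$$

It does not depend on $\eta$, and they regard it as an estimator of $J$. If $T$ has finite variance, their inequality reads

$$
\sigma_\eta^2(T)\ \ge\ \frac1{NI_\eta}+\frac1N R_\eta(T),\qquad R_\eta(T)=E_\eta\int\{J_N(x)-J(x;\eta)\}^2\eta(x)\,dx. \tag{1.2}
$$

So if $T$ is good, then $J_N$ is good. We are concerned with the other direction. Is anything lost in passing from $T$ to $J_N$? If $J_N$ is good, must $T$ be good?

It helps to see what (1.1) discards. For $\varepsilon\in\{-1,1\}^N$ and $S\subset\{1,\dots,N\}$, write $\varepsilon x=(\varepsilon_1x_1,\dots,\varepsilon_Nx_N)$ and $\varepsilon^S=\prod_{i\in S}\varepsilon_i$. Every function $U$ of $N$ variables is the sum of its *components*

$$
U_S(x)=2^{-N}\sum_\varepsilon \varepsilon^S\,U(\varepsilon x). \tag{1.3}
$$

The component $U_S$ is odd in each $x_i$ with $i\in S$ and even in each of the other variables. We call $|S|$ its *order*. This is the decomposition of Hoeffding (1948), carried out conditionally on $|X_1|,\dots,|X_N|$, and it is orthogonal under every $\eta\in H$. In this notation

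$$
J_N(x)=\sum_{i=1}^N T_{\{i\}}(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_N). \tag{1.4}
$$

Thus $J_N$ uses only $N$ of the $2^N$ components. For an arbitrary statistic these say nothing about the others. But the decomposition refers to the centre $0$, whereas an equivariant estimator treats all centres alike, and this links its components.

Let $\varphi$ be the standard normal density. We denote by $\mathcal T_N$ the class of equivariant estimators that are permutation invariant, are odd in the sense that $T(-x)=-T(x)$, and satisfy $E_\varphi T^2<\infty$. Estimators that agree almost everywhere are identified. The two symmetries can always be imposed by averaging, with no increase in variance. The moment condition holds for any estimator that lies between the extreme observations. Finally, $H_0$ is the set of $\eta\in H$ for which $\log(\eta/\varphi)$ is bounded.

**THEOREM 1.1.** *If $N\le8$, two estimators in $\mathcal T_N$ with the same $J_N$ are equal. If $N\ge9$, every $T\in\mathcal T_N$ shares its $J_N$ with estimators in $\mathcal T_N$ of arbitrarily large variance under any given $\eta\in H_0$.*

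*If oddness is weakened to unbiasedness for all $\eta\in H_0$, the same statements hold with 5 and 6 in place of 8 and 9.*

For $N\le 8$ the recovery is stable, and the error term in (1.2) accounts for the whole excess variance up to a constant factor.

**THEOREM 1.2.** *Let $N\le8$ and $\eta\in H_0$. There is a finite constant $C=C(\eta)$ such that for all $T,\tilde T\in\mathcal T_N$, with score estimators $J_N,\tilde J_N$,*

$$
E_\eta(T-\tilde T)^2\le\frac CN\,E_\eta\int\{J_N(x)-\tilde J_N(x)\}^2\eta(x)\,dx, \tag{1.5}
$$

$$
\sigma_\eta^2(T)\le\frac1{NI_\eta}+\frac CN R_\eta(T). \tag{1.6}
$$

*For $N\ge9$ neither inequality holds with any finite $C$, for any $\eta\in H_0$.*

The normal case is the simplest to interpret. There $J(x;\varphi)=x$, and this is also the function $J_N$ of the sample mean. With at most eight observations, an estimator in $\mathcal T_N$ that estimates the normal score almost perfectly is almost the mean. With nine, there are estimators other than the mean that estimate it perfectly. Some of them are even scale equivariant and increasing in every observation.

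The constant $C$ comes from a compactness argument, and we have a numerical value only for $N=3$, $\eta=\varphi$. We have not determined for which shapes outside $H_0$ the inequalities hold.

The number eight also has a meaning in large samples. Use $T\in\mathcal T_N$ as the kernel of a $U$-statistic in $n$ observations. As $n\to\infty$ this is an asymptotically linear estimator of $\theta$, with influence function $N E_\eta(T\mid X_1=x)=E_\eta J_N(x)$.

**COROLLARY 1.1.** *If $N\le8$, two kernels in $\mathcal T_N$ that give the same influence function at every $\eta\in H_0$ are equal. This is false for every $N\ge 9$.*

One might hope to repair matters for large $N$ by retaining a few more terms. Let $k(N)$ be the smallest $k$ such that every $T\in\mathcal T_N$ is determined within $\mathcal T_N$ by its components of order at most $k$.

**THEOREM 1.3.** *For every $N$ we have $k(N)\le N/2$, and for all sufficiently large $N$,*

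$$
k(N)>N/2-\sqrt{N\log N}. \tag{1.7}
$$

*Moreover, for every $N$ there is a finite $C_N$ such that, for all $T,\tilde T\in\mathcal T_N$,*

$$
E_\varphi(T-\tilde T)^2\le C_N\sum_{|S|\le k(N)}E_\varphi(T_S-\tilde T_S)^2. \tag{1.8}
$$

The closest earlier results are asymptotic. Bickel (1982), Schick (1986) and Klaassen (1987) show, under further conditions, how to build an efficient estimator of $\theta$ from a consistent estimator of the score or influence function. Klaassen (1987) also proves that such consistent estimability is necessary. These constructions produce a new estimator of $\theta$, and do not bound the variance of the one from which the score was extracted. For fixed $N$, the projection lemma of Hájek (1968), on which (1.2) rests, is a lower bound. The upper bound of Efron and Stein (1981) involves Hoeffding terms of every order. We know of no earlier study of whether $T\mapsto J_N$ can be inverted.

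Some of our tools have a history of their own. The ring in the proof of Lemma 2.1 is the cohomology ring of the Lagrangian Grassmannian modulo the hyperplane class. Stanley (1980) used multiplication by this class to bound the number of subsets of a set of distinct numbers that have a given sum. We need only a hand calculation in this ring. Part (iii) of that lemma uses the full rank of inclusion matrices (Gottlieb (1966)), by a commutation argument of the kind found in Proctor (1982). Lemma 2.2 follows the idea of the method of limit operators (see Lindner and Seidel (2014)), but uses no result from that theory.

The positive assertions are proved in section 2. Section 3 treats $N=3$ explicitly and gives the examples that establish the negative ones.

## 2. PROOF OF THE THEOREMS.

Call a function on $\mathbb R^N$ or $\mathbb C^N$ *invariant* if it is unchanged when its arguments are permuted and when the same constant is added to all of them. The difference of two members of $\mathcal T_N$ is odd and invariant. Write $\partial=(\partial_1,\dots,\partial_N)$ and $D=\partial_1+\dots+\partial_N$, so that $Du=0$ for smooth invariant $u$. We first deal with polynomials.

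**LEMMA 2.1.** *An invariant polynomial $u$ with complex coefficients is zero in each of the following cases.*

(i) *$N\le8$, $u$ is odd, and $u_S=0$ for $|S|\le1$.*

(ii) *$N\le5$, $u$ is even, and $u_\emptyset=0$.*

(iii) *$u_S=0$ for all $|S|\le N/2$.*

PROOF. For a polynomial $q(t_1,\dots,t_N)$ put $[q]=q(\partial)u(0)$. This number does not change when the variables of $q$ are permuted. For (i) and (ii) it therefore suffices to show that $[q]=0$ whenever $q$ is symmetric, homogeneous and of the same parity as $u$.

Let $p_j=\sum_i t_i^j$, and let $e_j$ be the elementary symmetric polynomials, with $e_0=1$ and $e_j=0$ for $j>N$. In the ring of symmetric polynomials we compute modulo the ideal $\mathcal I$ generated by $p_1$ and $p_2,p_4,p_6,\dots$. As formal power series in $s$,

$$
\sum_je_js^j=\exp\Big(\sum_{j\ge1}(-1)^{j-1}\frac{p_j}{j}s^j\Big)\equiv\exp P(s),\qquad P(s)=\sum_{j=3,5,7,\dots}\frac{p_j}js^j .
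$$

In particular $e_1\equiv e_2\equiv e_4\equiv0$. Suppose that $N\le8$, and write $a=e_3$, $b=e_5$, $c=e_7$. Separating odd and even powers of $s$ gives

$$
\sinh P\equiv as^3+bs^5+cs^7,\qquad \cosh P\equiv1+e_6s^6+e_8s^8. \tag{2.1}
$$

The coefficients of $s^6,s^8,\dots,s^{16}$ in $\cosh^2P-\sinh^2P=1$ now yield

$$
2e_6\equiv a^2,\quad e_8\equiv ab,\quad b^2\equiv-2ac,\quad 8bc\equiv a^4,\quad c^2\equiv a^3b,\quad a^2b^2\equiv0. \tag{2.2}
$$

By the first two relations, every symmetric polynomial is congruent to a polynomial in $a,b,c$. Each of the next three lowers the total number of factors $b$ and $c$ in a monomial. Hence the quotient ring is spanned by the monomials $a^i$, $a^ib$ and $a^ic$. Furthermore,

$$
2a^3c\equiv-a^2b^2\equiv0,\qquad a^7\equiv8a^3bc\equiv0,\qquad a^4b\equiv8b^2c\equiv-16ac^2\equiv-16a^4b,
$$

and the last chain shows that $a^4b\equiv0$. The only monomials of odd degree that remain are

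$$
a,\quad b,\quad c,\quad a^3,\quad a^2b,\quad a^2c,\quad a^5, \tag{2.3}
$$

of degrees $3,5,7,9,11,13,15$.

Next we invert the first relation in (2.1), using $\operatorname{arsinh}y=y-y^3/6+3y^5/40-\cdots$. Together with (2.2), this gives

$$
\frac{p_3}3\equiv a,\qquad \frac{p_5}5\equiv b,\qquad \frac{p_7}7\equiv c,\qquad \frac{p_9}9\equiv-\frac{a^3}6,\qquad \frac{p_{11}}{11}\equiv-\frac{a^2b}2,
$$

$$
\frac{p_{13}}{13}\equiv-\frac{a^2c+ab^2}2\equiv\frac{a^2c}2,\qquad \frac{p_{15}}{15}\equiv-\frac{b^3+6abc}6+\frac{3a^5}{40}\equiv-\frac{a^5}{120}.
$$

None of the seven numerical coefficients is zero. So every monomial in (2.3) is congruent to a multiple of a power sum, and every homogeneous symmetric $q$ of odd degree $d$ can be written as

$$
q=\lambda p_d+p_1r+\sum_{j\ge1}p_{2j}q_j. \tag{2.4}
$$

Here $\lambda$ is a scalar and the $q_j$ are symmetric and homogeneous of odd degree less than $d$.

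In case (i) we show by induction on $d$ that $[\beta q]=0$ for every polynomial $\beta$ in the even power sums. We have $[\beta p_1r]=0$ because $Du=0$. The polynomial $\beta t_i^d$ is odd in $t_i$ and even in the other variables, so $[\beta t_i^d]$ involves only $u_{\{i\}}$ and is zero. Hence $[\beta p_d]=0$. The remaining terms from (2.4) vanish by the induction hypothesis. Taking $\beta=1$ proves (i).

If $N\le5$, then $c=e_6=e_8=0$, and (2.2) gives $a^2\equiv ab\equiv b^2\equiv0$. Every homogeneous symmetric polynomial of positive even degree then belongs to $\mathcal I$. The same induction, starting from $[\beta]=0$, proves (ii).

For (iii), suppose that $u\neq0$ and let $l>N/2$ be the lowest order of a nonzero component. Fix a multi-index $m$ and put $h(S)=\partial^{\,2m+1_S}u(0)$ for $|S|=l$. Apply $\partial^{\,2m+1_S}$ with $|S|=l-1$ to $Du=0$. As the components of order $l-2$ vanish, we find $\sum_{i\notin S}h(S\cup\{i\})=0$. On the other hand, expanding the squares shows that

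$$
\sum_{|S|=l-1}\Big|\sum_{i\notin S}h(S\cup\{i\})\Big|^2=\sum_{|S|=l+1}\Big|\sum_{i\in S}h(S\setminus\{i\})\Big|^2+(2l-N)\sum_{|S|=l}|h(S)|^2 .
$$

Thus $h=0$ for every $m$, contrary to the choice of $l$. ∎

The next lemma turns uniqueness for polynomials into an inequality.

**LEMMA 2.2.** *Fix $N$, $k$ and a parity, odd or even. Suppose that zero is the only invariant polynomial of this parity whose components of order at most $k$ vanish. Then there is a finite $C$ such that*

$$
E_\varphi U^2\le C\sum_{|S|\le k}E_\varphi U_S^2 \tag{2.5}
$$

*for every invariant $U$ of this parity with $E_\varphi U^2<\infty$.*

PROOF. By considering homogeneous parts, we see that the hypothesis extends from polynomials to entire functions on $\mathbb C^N$. Below, $z\cdot z'=\sum z_iz_i'$, and $W$ is the group of signed permutations of the coordinates.

*Reformulation.* The function $u(z)=E_\varphi U(X)\exp(z\cdot X-\tfrac12z\cdot z)$ is entire, and equals $E_\varphi U(X+z)$ for real $z$. It is therefore invariant and has the parity of $U$, and $U_S$ is transformed into $u_S$. The transformation takes Hermite polynomials to monomials and satisfies

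$$
E_\varphi U^2=\pi^{-N}\int_{\mathbb C^N}|u(z)|^2e^{-|z|^2}dz
$$

(Bargmann (1961)). The vector $f=(f_\varepsilon)$ defined by $f_\varepsilon(z)=u(\varepsilon z)$ has the properties

$$
(\varepsilon\cdot\partial)f_\varepsilon=0,\qquad f_{-\varepsilon}=\pm f_\varepsilon, \tag{2.6}
$$

$$
f_{w\varepsilon}(wz)=f_\varepsilon(z)\quad\text{for } w\in W, \tag{2.7}
$$

where the sign is given by the parity. Conversely, any vector of entire functions satisfying (2.6) and (2.7) arises in this way from the invariant function $u=f_{(1,\dots,1)}$. Put

$$
Lf=\Big(\sum_\varepsilon\varepsilon^Sf_\varepsilon\Big)_{|S|\le k}=(2^Nu_S)_{|S|\le k}.
$$

The hypothesis says that (2.6), (2.7) and $Lf=0$ together imply $f=0$.

*A local form of the hypothesis.* Let $\zeta\in\mathbb C^N$ have stabilizer $W_\zeta$ in $W$. Suppose that a vector $v$ of entire functions satisfies (2.6) and $Lv=0$, that it satisfies (2.7) for $w\in W_\zeta$, and that $v_\varepsilon=0$ whenever $\varepsilon\cdot\zeta\ne0$. We claim that $v=0$.

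For $\lambda\in\mathbb C$ define

$$
f_\varepsilon(z)=\sum_{w\in W}\exp(\lambda\,\bar\zeta\cdot wz)\,v_{w\varepsilon}(wz).
$$

Then (2.7) holds for all of $W$, and the parity relation is inherited from $v$. Applying $\varepsilon\cdot\partial$ to the term with index $w$ multiplies it by $\lambda\,\bar\zeta\cdot w\varepsilon$. Either this factor or $v_{w\varepsilon}$ is zero, so (2.6) holds. Also $Lf=0$, because $w$ permutes the functions $\varepsilon^S$ of a given order up to sign. Hence $f=0$ for every $\lambda$.

For a dense set of $z$ we have $\bar\zeta\cdot wz\ne\bar\zeta\cdot z$ for all $w\notin W_\zeta$. For such $z$, the linear independence of exponentials in $\lambda$ gives

$$
0=\sum_{w\in W_\zeta}v_{w\varepsilon}(wz)=|W_\zeta|\,v_\varepsilon(z),
$$

which proves the claim.

*Compactness.* Suppose that (2.5) fails for every $C$. Then there are vectors $f_n$ satisfying (2.6) and (2.7) for which

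$$
A_n(z)=|f_n(z)|^2e^{-|z|^2},\qquad B_n(z)=|Lf_n(z)|^2e^{-|z|^2}
$$

have $\int A_n=1$ and $\int B_n\le1/n$. Let $\kappa$ be a positive continuous probability density on $\mathbb C^N$. There is a point $z_n$ at which

$$
\int(A_n+nB_n)(z_n+y)\,\kappa(y)\,dy<3A_n(z_n), \tag{2.8}
$$

since otherwise integration over $z_n$ would give $2\ge3$.

Consider the finitely many linear forms $\varepsilon\cdot z$ and $(wz-z)_i$. Along a subsequence, each of them is either bounded on $(z_n)$ or tends to infinity in modulus. Let $\zeta_n$ be the orthogonal projection of $z_n$ on the common kernel of the bounded forms. Then $y_n=z_n-\zeta_n$ is bounded. Each form either vanishes at every $\zeta_n$ or tends to infinity in modulus along $(\zeta_n)$. After omitting finitely many $n$, we may assume that the same forms vanish at all $\zeta_n$. Let $\zeta$ be any one of these points, so that $W_{\zeta_n}=W_\zeta$ for all $n$.

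Define

$$
v_n(y)=A_n(z_n)^{-1/2}f_n(\zeta_n+y)\exp\big(-\bar\zeta_n\cdot y-\tfrac12|\zeta_n|^2\big).
$$

Then $|v_n(y)|^2e^{-|y|^2}=A_n(\zeta_n+y)/A_n(z_n)$, and there is a similar identity for $Lv_n$ and $B_n$. By (2.8), $v_n$ is bounded and $Lv_n$ tends to zero in $L^2$ of every compact set. Also $|v_n(y_n)|\ge1$. By Montel's theorem, a subsequence converges locally uniformly, with its derivatives, to an entire $v\neq0$ satisfying $Lv=0$.

Each $v_n$ satisfies the parity relation, and (2.7) for $w\in W_\zeta$. The same is therefore true of $v$. Finally,

$$
(\varepsilon\cdot\partial)v_{n,\varepsilon}=-(\varepsilon\cdot\bar\zeta_n)\,v_{n,\varepsilon}.
$$

If $\varepsilon\cdot\zeta=0$, this gives $(\varepsilon\cdot\partial)v_\varepsilon=0$. If not, then $|\varepsilon\cdot\bar\zeta_n|\to\infty$ while the left-hand side is locally bounded, so $v_\varepsilon=0$. The local form of the hypothesis now gives $v=0$, a contradiction. ∎

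We need two elementary facts to pass from components to $J_N$ and to the bias.

First, let $V$ be permutation invariant with $E_\eta V^2<\infty$, and let $J_N^V$ be defined by (1.4) with $V$ in place of $T$. Take $X_0$ with density $\eta$, independent of the sample. Then $J_N^V(X_0)=\sum_i\alpha(X_0;X_{-i})$, where $X_{-i}$ is the sample without $X_i$ and $\alpha=V_{\{1\}}$ is symmetric in its last $N-1$ arguments. Given the variables they share, two terms of this sum are independent and identically distributed. Their product therefore has nonnegative expectation, and

$$
\sum_{i=1}^NE_\eta V_{\{i\}}^2\le E_\eta\int\{J_N^V(x)\}^2\eta(x)\,dx. \tag{2.9}
$$

Second, we have the usual completeness property. Let $V$ be a permutation invariant function of $m$ variables, even in each, with $E_\varphi|V|<\infty$. Then

$$
E_\eta V=0\ \text{ for all }\eta\in H_0\quad\Longrightarrow\quad V=0\ \text{ a.e.} \tag{2.10}
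$$

Indeed, take $\eta$ proportional to $\varphi\sum_{j\le m}\lambda_jh_j$, where the $\lambda_j$ are positive and the $h_j$ are positive, even, smooth and constant outside a compact set. The coefficient of $\lambda_1\cdots\lambda_m$ gives $E_\varphi V\prod_j h_j(X_j)=0$, and this forces $V=0$.

Now let $N\le8$, $\eta\in H_0$ and $U=T-\tilde T$ with $T,\tilde T\in\mathcal T_N$. As $U$ is odd, $U_\emptyset=0$. Lemmas 2.1(i) and 2.2 give (2.5) with $k=1$. Since $\eta/\varphi$ is bounded away from zero and infinity, we may replace $\varphi$ by $\eta$ at the cost of a constant. An application of (2.9) proves (1.5), and with it the first assertion of theorem 1.1.

Suppose next that $N\le5$ and that oddness is replaced by unbiasedness on $H_0$. The even part $U(x)=\frac12\{T(x)+T(-x)\}$ is invariant, and $U_\emptyset=T_\emptyset=0$ by (2.10). Lemmas 2.1(ii) and 2.2 give $U=0$. So $T$ is odd after all, and the first assertion applies.

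We turn to (1.6). The sample mean $\bar X$ has $J_N(x)=x$. For $\eta=\varphi$ we have $\sigma_\varphi^2(T)=1/N+E_\varphi(T-\bar X)^2$, so (1.6) is the case $\tilde T=\bar X$ of (1.5).

For any other $\eta\in H_0$, the same choice of $\tilde T$ gives $\sigma_\eta^2(T)\le A\{1+R_\eta(T)\}$ for a constant $A$. It is therefore enough to show that $R_\eta$ is bounded away from zero on $\mathcal T_N$. Equivariance gives $DT=1$ in the sense of distributions. The component of order zero of this identity is

$$
\sum_{i=1}^N\partial_iT_{\{i\}}=1. \tag{2.11}
$$

Suppose that $R_\eta(T)\to0$ along some sequence. Applying (2.9) to $V=T-N^{-1}\sum_i J(X_i;\eta)$, we see that $T_{\{i\}}\to N^{-1}J(x_i;\eta)$ locally in $L^2$. Passing to the limit in (2.11) gives $\sum_iJ'(x_i;\eta)=N$, and hence $J'=1$. Then $\eta$ is normal, and the only normal density in $H_0$ is $\varphi$. This contradiction proves (1.6).

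For corollary 1.1, let $U$ be the difference of the two kernels. For every bounded measurable $\psi$, the function

$$
V(x_2,\dots,x_N)=\int U_{\{1\}}(x,x_2,\dots,x_N)\psi(x)\varphi(x)\,dx
$$

has expectation zero under all $\eta\in H_0$. By (2.10) it vanishes. So $U_{\{1\}}=0$, the two kernels have the same $J_N$, and theorem 1.1 applies.

Finally, Lemmas 2.1(iii) and 2.2 show that $k(N)\le N/2$. If $u$ is a real odd invariant polynomial, then $\bar X+u\in\mathcal T_N$. Taking real and imaginary parts, we see that the hypothesis of Lemma 2.2 holds for odd functions with $k=k(N)$. This gives (1.8).

## 3. THREE OBSERVATIONS, NINE OBSERVATIONS, AND MANY.

For $N=3$ and $\eta=\varphi$ no compactness argument is needed. Let $U$ be odd and invariant, and let $w_1$ and $w_3$ be the sums of $E_\varphi U_S^2$ over the sets of order 1 and 3. By orthogonality,

$$
E_\varphi\,U(X_1,X_2,X_3)\,U(-X_1,X_2,X_3)=\tfrac13w_1-w_3. \tag{3.1}
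$$

We may regard $U$ as a function of $\xi=2X_1-X_2-X_3$ and $X_2-X_3$, and it is odd in $\xi$. Changing the sign of $X_1$ replaces $\xi$ by a variable that has correlation $-1/3$ with it, and both are independent of $X_2-X_3$. Expanding in Hermite polynomials in $\xi$, we find that (3.1) is at least $-\frac13(w_1+w_3)$. Hence $w_3\le w_1$, and (2.9) gives

$$
\tfrac13+\tfrac13R_\varphi(T)\ \le\ \sigma_\varphi^2(T)\ \le\ \tfrac13+2R_\varphi(T),\qquad T\in\mathcal T_3. \tag{3.2}
$$

The failure at $N=9$ comes from multiplying three measures of skewness. Let $m_2$ and $m_3$ be the second and third central moments of a triple of numbers. Put $g=m_3\,h(m_2)$, where $h\ge0$ is smooth, not identically zero, and supported in $[1,2]$. For $k\ge1$ and $N\ge3k$ define

$$
G_k(x)=\int_0^\infty\prod_{j=1}^k g\Big(\frac{x_{3j-2}}s,\frac{x_{3j-1}}s,\frac{x_{3j}}s\Big)\,ds, \tag{3.3}
$$

and let $U^{(k)}$ be the average of $G_k$ over all permutations of the $N$ arguments.

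The function $U^{(k)}$ is invariant and positively homogeneous of degree one, and it has the parity of $k$. Each factor in (3.3) is odd, so it has only components of odd order in its own triple. Consequently all components of $U^{(k)}$ of order less than $k$ vanish.

The function $g$ and its gradient are bounded. The integrand in (3.3) vanishes unless $m_2/2\le s^2\le m_2$, with $m_2$ computed from the first triple. Thus $|G_k|$ is at most a constant times $m_2^{1/2}$. Where $m_2>0$, its gradient is bounded by a constant times the integral of $1/s$ over this range, which is $\frac12\log2$. So $U^{(k)}$ is Lipschitz continuous.

To see that $U^{(k)}$ is not zero, evaluate it at independent variables that equal 1 with probability $1/3$ and 0 otherwise. Since $g(0,r,r)=-g(0,0,r)$, its expectation is

$$
\int_0^\infty\big\{\tfrac29\,g(0,0,1/s)\big\}^k\,ds>0 .
$$

By continuity, $U^{(k)}$ is nonzero on an open set.

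Now let $N\ge9$ and $T\in\mathcal T_N$. The estimators $T+\delta U^{(3)}$ belong to $\mathcal T_N$ and all have the same $J_N$. Their variances under any $\eta\in H_0$ tend to infinity with $\delta$. For $N\ge6$, the estimators $T+\delta U^{(2)}$ serve the same purpose among unbiased estimators. This completes the proofs of theorems 1.1 and 1.2 and of corollary 1.1. In particular,

$$
T=\bar X+\delta U^{(3)}\quad\text{has}\quad J_N(x)=x,\quad R_\varphi(T)=0,\quad \sigma_\varphi^2(T)=\frac1N+\delta^2E_\varphi\{U^{(3)}\}^2. \tag{3.4}
$$

This estimator is location and scale equivariant. For small $|\delta|$ it is increasing in every observation.

Products of triples show only that $k(N)$ is at least about $N/3$. To obtain (1.7) we use a counting argument. Let $Y=\sum_{j<N}j\varepsilon_j$ for independent uniform signs $\varepsilon_j$. By Chebyshev's inequality $P(|Y|\le N^{3/2})\ge2/3$, and by the central limit theorem $P(|Y|<N)\to0$. For large $N$ there is therefore an integer $m\ge N$ with $P(|Y|=m)\ge\frac12N^{-3/2}$. Put $t=(1,2,\dots,N-1,m)$. The set

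$$
\mathcal E=\{\varepsilon:\ \varepsilon\cdot t=0,\ \varepsilon_N=1\}
$$

then has at least $2^{N-3}N^{-3/2}$ elements.

Let $k$ be the integer part of $N/2-\sqrt{N\log N}$. By the inequality of Hoeffding (1963), the number of sets $S$ with $|S|\le k$ is at most

$$
2^N\exp\{-2(N/2-k)^2/N\}\le2^NN^{-2},
$$

which is less than $|\mathcal E|$ for large $N$. Hence there are real numbers $c_\varepsilon$, not all zero, such that $\sum_{\varepsilon\in\mathcal E}c_\varepsilon\varepsilon^S=0$ whenever $|S|\le k$. Consider

$$
V(x)=\sum_{\varepsilon\in\mathcal E}c_\varepsilon\sin\Big(\sum_j\varepsilon_jt_jx_j\Big)=\operatorname{Im}\sum_{\varepsilon\in\mathcal E}c_\varepsilon\prod_j(\cos t_jx_j+i\varepsilon_j\sin t_jx_j). \tag{3.5}
$$

This function is bounded and odd, and it is unchanged by a common translation of its arguments. Expanding the product shows that its components of order at most $k$ vanish.

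The $t_j$ are positive and distinct, and $\varepsilon_N=1$ on $\mathcal E$. So the frequency vectors obtained by permuting the coordinates of $\pm\varepsilon t$, $\varepsilon\in\mathcal E$, are all different. The average $U$ of $V$ over permutations is therefore not zero. Thus $\bar X$ and $\bar X+U$ are distinct members of $\mathcal T_N$ with the same components up to order $k$. This proves (1.7) and completes the proof of theorem 1.3.
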